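# Low-Sensitivity Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Secure implementations of the Laplace and Gaussian mechanisms round a query to a grid of resolution $r$ and then add integer noise. For a query with $d$ coordinates, rounding to the nearest grid point adds up to $rd$ to the $\ell_1$ sensitivity and $r\sqrt d$ to the $\ell_2$ sensitivity. We show that this is optimal among deterministic roundings only when $d\le 2$, and we find the exact optimum for $d=3$. In high dimension, when the rounding term dominates, the optimal values are asymptotically $rd/2$ and $r\sqrt{d/2}$. A single explicit rounding attains both, and for large $d$ it adds less than $\frac34 r\sqrt d$ to the $\ell_2$ sensitivity of every query.

## Contents

1. Introduction
2. Rounding and Sensitivity
3. From Roundings to Tiles
4. Rounding in Three Dimensions
5. Rounding for Small Sensitivity
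6. Rounding for Arbitrary Sensitivity

# 1 Introduction

Google's report on secure noise generation [Goo20] replaces a query $f$ of sensitivity $\Delta$ by a rounded query $f_r$, and calibrates integer noise to the sensitivity $\Delta_r$ of $f_r$. Its privacy proof uses $\Delta_r\le r/2+\Delta+r/2$. For a vector query the same argument gives $\Delta_r\le\Delta+rd^{1/p}$ in the $\ell_p$ norm. The floating point argument, however, only needs $f_r$ to lie on the grid. We therefore ask: *if the aim is to keep $\Delta_r$ small, is the nearest grid point the right one to choose?* It is not, and for $p\in\{1,2\}$ we prove the following.

1. The term $rd^{1/p}$ is optimal exactly when $d\le2$. For $d=3$ the optimal terms are $5r/2$ in $\ell_1$ and $3r/2$ in $\ell_2$ (Proposition 4).
2. If $0<\Delta=o(rd^{1/p})$, the best guarantee is $\Delta_r=(1+o(1))\,r(d/2)^{1/p}$ (Lemma 2, Propositions 5 and 6). This halves the scale of geometric noise and the variance parameter of discrete Gaussian noise.
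3. The best constant $c$ in $\Delta_r\le\Delta+(c+o(1))\,rd^{1/p}$, for all $\Delta$ at once, lies between $2^{-1/p}$ and $\sqrt{14}/5$ (Lemma 2 and Proposition 6). For $\ell_2$ this is the interval $[0.707,0.749]$. We do not close this last gap.

Geometrically, the cube is not the tile of $\mathbb Z^d$ with the smallest diameter. This is an analogue, for diameter, of the spherical cubes of Kindler et al. [KORW08], which have small surface area. The optimal $\ell_2$ term is also twice the Gromov–Hausdorff distance between $\mathbb R^d$ and the grid. Mikhailov [Mik25] showed that for $d=2$ this distance equals the Hausdorff distance, and Adams et al. [ABF+26] proved a general lower bound whose argument we reuse. We know of no earlier improvement on the trivial upper bound in any dimension.

Secluded partitions [VDP+22] control how many rounded values occur near a point, whereas we control how far apart they are. The threshold $d/2$ also appears in a connectivity bound of Bendersky and Grbić [BG23] for Vietoris–Rips complexes of hypercubes. A topological extension argument should recover from their bound a non-constructive form of item 2 in the limit $\Delta\to0$.

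There are other ways to reduce the cost of rounding. One can shrink $r$, or use a sampler that depends on the query value and simulates rounding after the noise [HDH+22, KP26]. For sums one can round each record separately [KLS21], although the rounding errors then accumulate. We keep to the setting of [Goo20]: an arbitrary query, a given grid, and a deterministic rounding of the query's value.

# 2 Rounding and Sensitivity

Throughout, $p\in\{1,2\}$. A *rounding* is any map $g:\mathbb R^d\to\mathbb Z^d$ whose *residual* $\rho(x)=x-g(x)$ is bounded. It is *periodic* if $\rho(x)$ depends only on $x$ modulo $\mathbb Z^d$. Our lower bounds hold for all roundings. Our constructions are periodic and send each coordinate to its floor or its ceiling.

Define

$$S_p(g,\Delta)=\sup_{\|x-y\|_p\le\Delta}\|g(x)-g(y)\|_p,\qquad c_p(g)=\sup_{x,y}\big(\|g(x)-g(y)\|_p-\|x-y\|_p\big).$$

We call $c_p(g)$ the *overhead* of $g$, and write $c_p(d)$ for its infimum over all roundings of $\mathbb R^d$. If $f_r=r\,g(f/r)$, then the worst case of $\Delta_r$ over queries of sensitivity $\Delta$ is

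$$rS_p(g,\Delta/r)\le\Delta+r\,c_p(g).$$

From now on we take $r=1$.

These quantities determine the noise that is needed. Under independent geometric noise with weights $e^{-b|i|}$, a shift by $v\in\mathbb Z^d$ has maximum privacy loss exactly $b\|v\|_1$. Under independent discrete Gaussian noise, its concentrated privacy parameter is $\|v\|_2^2/2\sigma^2$ [CKS20].

Let $h=(\frac12,\dots,\frac12)$. Nearest rounding sends points arbitrarily close to $h$ to opposite corners of a unit cube. It therefore has overhead $d^{1/p}$, and $S_p\ge d^{1/p}$ for every $\Delta>0$.

# 3 From Roundings to Tiles

**Covering sets.** Call $K\subseteq\mathbb R^d$ a *covering set* if $K+\mathbb Z^d=\mathbb R^d$. The residuals of a rounding form a covering set, and every translate of a covering set is again one.

**Lemma 1.** *$c_p(d)$ is the infimum of the $\ell_p$ diameters of covering sets.*

*Proof.* Given $K$, choose one point of $K$ in each class modulo $\mathbb Z^d$ and use it as the residual. By the triangle inequality, this periodic rounding has overhead at most $\operatorname{diam}K$.

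Conversely, let $g$ have overhead $c$, and let $F\subset[0,1)^d$ be finite. Color $n\in\mathbb Z^d$ by the tuple $(\rho(x+n))_{x\in F}$. There are finitely many colors, so some color class $A$ has positive upper density. Fix $x,y\in F$ and put $w=\rho(y+n)-\rho(x+n)$, which is the same for all $n\in A$. We claim that $\|w\|\le c$.

Let $N$ be large and let $v$ be a lattice point nearest to $Nw$. The sets $A,A+v,A+2v,\dots$ cannot be pairwise disjoint, so $n,n+mv\in A$ for some $n$ and some $m\ge1$. Put $z=x+mv-y$. Then $g(x+n+mv)-g(y+n)=z+w$. Also $z=mN(w+\eta)$, where $\|\eta\|=O(1/N)$ uniformly in $m$. Hence

$$c\ge\|z+w\|-\|z\|\ge(mN+1)\|w+\eta\|-\|\eta\|-mN\|w+\eta\|\ge\|w\|-2\|\eta\|.$$

Letting $N\to\infty$ proves the claim.

Thus any finitely many classes have representatives of norm at most $\sup\|\rho\|$ at mutual distance at most $c$. Each class has only finitely many representatives within that norm bound, so Tychonoff's theorem gives such a choice for all classes at once. □

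Products of covering sets are covering sets, so

$$c_p(d+d')^p\le c_p(d)^p+c_p(d')^p. \tag{1}$$

In particular, $c_p(d)/d^{1/p}$ converges. A covering set that is symmetric about a point $o$ meets $o+h+\mathbb Z^d$, and so has diameter at least $d^{1/p}$. Any improvement on the cube must therefore give up central symmetry.

**A lower bound.** The next lemma uses the interpolation argument of [ABF+26, Theorem 3.1]. Its $\ell_2$ case is essentially their bound applied to $\mathbb Z^d$.

**Lemma 2.** *For every rounding $g$ and every $\Delta>0$, there are points $x_0,\dots,x_d$ at mutual distance at most $\Delta$ such that $h$ is a convex combination of $g(x_0),\dots,g(x_d)$. Consequently, $S_p(g,\Delta)$ and $c_p(g)$ are both at least $\lceil(d+1)/2\rceil^{1/p}$.*

*Proof.* Triangulate $\mathbb R^d$ by simplices of diameter at most $\Delta$. Let $G$ agree with $g$ on the vertices and be affine on each simplex. Then $x-G(x)$ is continuous and bounded, so $x\mapsto h+x-G(x)$ has a fixed point by Brouwer's theorem. At that point $G(x)=h$. This gives $h=\sum_a\lambda_az_a$, where $z_a=g(x_a)$ and the $x_a$ are the vertices of one simplex.

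Choose $a$ with $\lambda_a\ge1/(d+1)$. We have

$$\sum_{b\ne a}\lambda_b\|z_a-z_b\|_1\ge\|z_a-h\|_1\ge d/2,$$

so $\|z_a-z_b\|_1\ge(d+1)/2$ for some $b$. This distance is an integer, and $\|v\|_2^2\ge\|v\|_1$ for integer vectors $v$. The bound on $S_p$ follows, and letting $\Delta\to0$ gives the bound on $c_p$. □

**Gromov–Hausdorff distance.** Recall that $2d_{GH}(X,Y)$ is the infimum, over relations $R\subseteq X\times Y$ that project onto both factors, of the distortion $\sup|d_X(x,x')-d_Y(y,y')|$, taken over $(x,y),(x',y')\in R$.

**Proposition 3.** *For the Euclidean metric, $d_{GH}(\mathbb R^d,\mathbb Z^d)=c_2(d)/2$.*

*Proof.* A periodic rounding with residuals in $K$ is onto, and its graph has distortion at most $\operatorname{diam}K$. By Lemma 1, $2d_{GH}\le c_2(d)$.

Conversely, a relation of distortion $c$ contains the graph of a map $\phi:\mathbb R^d\to\mathbb Z^d$. By [BŠ97], a map of Euclidean $\mathbb R^d$ into itself with finite distortion is at bounded distance from an orthogonal map $O$. Then $\phi\circ O^{-1}$ is a rounding with overhead at most $c$. □

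# 4 Rounding in Three Dimensions

By Lemma 2, nearest rounding is optimal for $d\le2$. For $d=3$ we cut four alternate corners off the cube and reattach the pieces beside the other four. Rounding the worst coordinate the other way is the step used in Conway and Sloane's decoder for the lattice $D_n$ [CS82]. Here it is triggered by a different test.

**Algorithm 1** Rounding Three Coordinates

```
1:  procedure Round3(x)
2:      z ← nearest integer vector to x (ties rounded up)
3:      w ← x − z
4:      if w₁w₂w₃ < 0 and |w₁| + |w₂| + |w₃| > 1 then
5:          i ← the first index maximizing |wᵢ|
6:          zᵢ ← zᵢ + sign(wᵢ)
7:      return z
```

**Proposition 4.** *We have $c_1(3)=5/2$ and $c_2(3)=3/2$, and Algorithm 1 attains both values.*

*Proof.* Let $T$ be the set of four vectors in $\{\pm1\}^3$ whose coordinates have product $1$. They span $\mathbb R^3$ and sum to zero, and $\|w\|_1=\max_{s\in T}|\langle s,w\rangle|$.

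*Upper bounds.* Define three finite sets:

- $V_1=T/2$;
- $V_2$, the permutations of $(\pm\frac12,\pm\frac12,0)$;
- $V_3$, the points with sign pattern in $T$ whose absolute values are a permutation of $(\frac23,\frac13,\frac13)$.

We claim that every residual lies in the convex hull of $V=V_1\cup V_2\cup V_3$. If $\|w\|_1\le1$, then $w$ lies in the cuboctahedron $\operatorname{conv}V_2$. If $\|w\|_1>1$ and the sign pattern of $w$ is $s\in T$, then $w$ lies in the simplex spanned by $s/2$ and three points of $V_2$.

In the remaining case, write the absolute values of $w$ as $(a,b,c)$, with $a$ the coordinate chosen in line 5. The constraints $a\le\frac12$, $b\le a$, $c\le a$ and $a+b+c\ge1$ define a tetrahedron with vertices

$$(\tfrac12,\tfrac12,\tfrac12),\quad(\tfrac12,\tfrac12,0),\quad(\tfrac12,0,\tfrac12),\quad(\tfrac13,\tfrac13,\tfrac13).$$

The residual has absolute values $(1-a,b,c)$ and sign pattern in $T$. This affine map sends the four vertices into $V$, which proves the claim.

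For $s\in T$ and $v\in V$ we have $-1\le\langle s,v\rangle\le\frac32$, so $V$ has $\ell_1$ diameter at most $\frac52$. The squared Euclidean norms on $V_1,V_2,V_3$ are $\frac34,\frac12,\frac23$. Distinct patterns in $T$ differ in exactly two places, which gives:

| pair | $V_1V_1$ | $V_1V_2$ | $V_2V_2$ | $V_1V_3$ | $V_2V_3$ | $V_3V_3$ |
|---|---|---|---|---|---|---|
| least inner product | $-1/4$ | $-1/2$ | $-1/2$ | $-1/3$ | $-1/2$ | $-4/9$ |
| largest squared distance | $2$ | $9/4$ | $2$ | $25/12$ | $13/6$ | $20/9$ |

Hence $V$ has $\ell_2$ diameter $\frac32$.

*Lower bounds.* By Lemma 1 it suffices to bound the diameter of a covering set $K$. Every translate of $K$ contains a point $w^*\in(\frac12,\frac12,0)+\mathbb Z^3$. The numbers $\langle s,w^*\rangle$, $s\in T$, are integers that sum to zero and are not all zero. So one of them is at least $1$ and one is at most $-1$.

Suppose $K$ has $\ell_1$ diameter $D$. The map $w\mapsto(\langle s,w\rangle)_{s\in T}$ is onto the vectors of sum zero. We can therefore translate $K$ so that $\sup_{w\in K}\langle s,w\rangle$ takes one value $b$ for all $s\in T$. Then $b-D\le\langle s,w\rangle\le b$ on $K$. The point $w^*$ shows that $b\ge1$ and $D-b\ge1$. A point of $K\cap(h+\mathbb Z^3)$ has $\ell_1$ norm at least $\frac32$, so one of $b$ and $D-b$ is at least $\frac32$. Thus $D\ge\frac52$.

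Now suppose $K$ has $\ell_2$ diameter $D<\frac32$. Apply Lemma 2 to a rounding with residuals in $K$, with $0<\Delta<\frac32-D$, and write $h=\sum_a\lambda_az_a$ as in its proof. The lattice points $z_a$ are at mutual distance less than $\frac32$, hence at most $\sqrt2$. Therefore

$$\tfrac32\le2\sum_a\lambda_a\|z_a-h\|_2^2=\sum_{a,b}\lambda_a\lambda_b\|z_a-z_b\|_2^2\le2\Big(1-\sum_a\lambda_a^2\Big)\le\tfrac32.$$

Equality throughout forces the four points $t_a=h-z_a$ to form $T/2$ or $-T/2$. The translate $K+h-x_0$ contains a point within $\Delta$ of each $t_a$. It also contains a point $w^*$ as above, and for some $a$,

$$\|w^*-t_a\|_2^2=\|w^*\|_2^2+\tfrac34-\langle2t_a,w^*\rangle\ge\tfrac12+\tfrac34+1=\tfrac94.$$

So $D\ge\frac32-\Delta$, a contradiction. □

### 4.1 Discussion

By (1), nearest rounding is suboptimal for every $d\ge3$. When $3$ divides $d$, running Algorithm 1 on consecutive triples gives overheads at most $\frac56d$ and $\frac{\sqrt3}2\sqrt d$ in linear time. Proposition 3 gives $d_{GH}(\mathbb R^3,\mathbb Z^3)=3/4$, whereas the Hausdorff distance is $\sqrt3/2$.

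Algorithm 1 can be run exactly on doubles of magnitude at most $2^{52}$. The subtraction in line 3 is exact, and the sign of the product is read from the signs of its factors. For the other test, sort the absolute values as $a\ge b\ge c$ and check whether $c>(\frac12-a)+(\frac12-b)$. If $b\ge\frac14$, every intermediate value is a multiple of $2^{-54}$ in $[0,\frac12]$ and is represented exactly. If $b<\frac14$, the computed right side is at least $\frac14$, and the test correctly fails.

# 5 Rounding for Small Sensitivity

Two independent randomized roundings of a point differ in at most half of the coordinates on average. We reproduce this deterministically by fixing a list of shifts $\omega^j\in[0,1)^d$ and rounding $x$ to $\lfloor x+\omega^j\rfloor$, for an index $j$ that behaves typically at $x$. Input-dependent shifts were used for other purposes in [HK18, GKKM26].

**Proposition 5.** *For $d\ge2$ there is a periodic rounding $g$, computable with $O(d^3)$ arithmetic operations from a fixed table of $d^2$ numbers, such that for all $0<\Delta\le d$,*

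$$S_1(g,\Delta)\le\frac d2+9\sqrt{d\Delta}+9\sqrt{d\ln d}+6. \tag{2}$$

*A random table works with probability at least $1-d^{-d}$.*

*Proof.* Draw $\omega^1,\dots,\omega^d$ independently and uniformly from $\{0,\frac1d,\dots,\frac{d-1}d\}^d$. Put

$$\bar x=\lfloor dx\rfloor/d,\qquad g_j(x)=\lfloor x+\omega^j\rfloor,\qquad e_j(x)=g_j(x)-\bar x.$$

For $\ell\in\{1,\dots,d\}$, let $N_j(x,\ell)$ count the coordinates $i$ with $\lfloor x_i+\omega^j_i-\ell/d\rfloor\ne\lfloor x_i+\omega^j_i+\ell/d\rfloor$. Set $\tau=\sqrt{2d\ln d}$, and call $j$ *good* for $x$ if

1. $\|e_j(x)\|_2^2\le d/4+\tau$;
2. $N_j(x,\ell)\le2\ell+\tau$ for all $\ell$;
3. $\langle e_j(x),e_k(x)\rangle\ge-\tau$ for all $k<j$.

Fix $x$ and condition on $\omega^1,\dots,\omega^{j-1}$. Each left side is then a sum of $d$ independent terms with range of length at most $1$. The means are at most $d/4$, at most $2\ell$, and exactly $0$, respectively. By Hoeffding's inequality [Hoe63], each of these at most $2d$ conditions fails with probability at most $\exp(-2\tau^2/d)=d^{-4}$. So $j$ is not good with conditional probability at most $d^{-2}$, and the probability that no index is good is at most $d^{-2d}$.

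Goodness depends only on $\bar x$ modulo $\mathbb Z^d$, which takes $d^d$ values. Hence, with probability at least $1-d^{-d}$, every $x$ has a good index. Fix such a table, let $j(x)$ be the first good index, and set $g(x)=g_{j(x)}(x)$.

Let $\|x-y\|_1\le\Delta$, and assume by symmetry that $j=j(x)\ge k=j(y)$. Let $M$ be the number of coordinates where $g_k(x)$ and $g_k(y)$ differ. Each such coordinate either has $|x_i-y_i|>\ell/d$ or is counted by $N_k(y,\ell)$. Taking $\ell=\lceil\sqrt{d\Delta/2}\,\rceil$ gives

$$M\le d\Delta/\ell+2\ell+\tau\le2\sqrt{2d\Delta}+\tau+2,\qquad\|g_k(x)-g_k(y)\|_1\le\Delta+M.$$

This suffices if $j=k$, so let $j>k$. Since $\|\bar x-\bar y\|_1\le\Delta+1$ and the entries of $e_k$ lie in $[-1,1]$, we have $\|e_k(x)\|_2^2\le\|e_k(y)\|_2^2+M+2(\Delta+1)$. The entries of $g_j(x)-g_k(x)$ lie in $\{0,\pm1\}$, so conditions 1 and 3 give

$$\|g_j(x)-g_k(x)\|_1=\|e_j(x)-e_k(x)\|_2^2\le d/2+4\tau+M+2\Delta+2.$$

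Altogether $\|g(x)-g(y)\|_1\le d/2+6\tau+4\sqrt{2d\Delta}+3\Delta+6$. This implies (2), because $\Delta\le\sqrt{d\Delta}$. □

For example, with $d=10^6$ and $\Delta=1$ the bound is below $0.543d$. Nearest rounding gives $d$, and by Lemma 2 every rounding gives more than $0.5d$. The table may be public, since the bound holds for all pairs of inputs simultaneously.

# 6 Rounding for Arbitrary Sensitivity

The overhead also involves distant inputs, whose fractional parts are unrelated. Our main result handles all pairs with one explicit rounding.

**Proposition 6.** *There are periodic roundings $g_d$ of $\mathbb R^d$ such that, for $p\in\{1,2\}$ and $d\to\infty$:*

*(a) $c_p(g_d)\le(\sqrt{14}/5+o(1))\,d^{1/p}$;*

*(b) if $\Delta=o(d^{1/p})$, then $S_p(g_d,\Delta)\le(1+o(1))(d/2)^{1/p}$.*

In particular, for large $d$ the lattice $\mathbb Z^d$ has a fundamental domain of diameter less than $\frac34\sqrt d$, and

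$$0.353\sqrt d<d_{GH}(\mathbb R^d,\mathbb Z^d)<0.375\sqrt d.$$

The new difficulty is that $y$ may be built from the shift that $x$ uses, and $x$ from the shift that $y$ uses. We make sure that these two things never happen together. Each input correlates with only a few shifts, and we give it a shift that beats all of those in a tournament. The remaining one-sided dependence is handled by an inequality for scalar random variables.

**The shifts.** Let $q\equiv3\pmod4$ be a large prime, and assume for now that $d=q^4$. Index the coordinates by the polynomials $P$ of degree at most $3$ over $\mathbb F_q$. For $j\in\mathbb F_q$ put $\omega^j_P=P(j)/q$, reading $P(j)$ in $\{0,\dots,q-1\}$.

Write $\chi(t)=\exp(2\pi\mathrm it)$, and fix an integer $1\le L<q$. Call $j$ *heavy* for $x$ if there are $k\ne j$ and integers $n,a,b\in[-L,L]$ with $a\ne0$ such that

$$\Big|\frac1d\sum_P\chi\big(nx_P+a\omega^j_P+b\omega^k_P\big)\Big|>\frac1L. \tag{3}$$

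The set $H(x)$ of heavy indices depends only on $x$ modulo $\mathbb Z^d$.

**Lemma 7** (Few Heavy Shifts)**.** *For every $x$, we have $|H(x)|\le6L^3$.*

Say that $j$ *beats* $k$ if $j-k$ is a nonzero square in $\mathbb F_q$. No index beats itself. Since $-1$ is not a square, no two indices beat each other.

**Lemma 8** (Paley Tournaments; [GS71])**.** *If $q\equiv3\pmod4$ is prime and $q>m^22^{2m-2}$, then for every set of at most $m$ elements of $\mathbb F_q$, some element beats them all.*

We take $L$ to be the largest integer for which $m=6L^3$ satisfies this hypothesis. Then $L\to\infty$ as $q\to\infty$, and the index in line 3 below always exists.

**Algorithm 2** Tournament Rounding

```
1:  procedure TournamentRound(x)
2:      H ← the set of indices that are heavy for x
3:      j ← the first element of F_q that beats every element of H
4:      return ⌊x + ω^j⌋
```

Let $e(x,u)=\lfloor x+u\rfloor-x$ denote the scalar rounding error under the shift $u$. It depends on $x$ only modulo $1$.

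**Lemma 9** (One-Sided Independence)**.** *Let $X,Y,U,V$ take values in $[0,1)$, with $U$ and $V$ uniform. Suppose that $U$ is independent of $(X,V)$, and that $Y,U,V$ are mutually independent. Then*

$$\mathbb E\big(e(X,U)-e(Y,V)\big)^2\le\frac{14}{25}.$$

Note that $X$ may depend on $V$, and that the joint law of $(X,Y)$ may depend on both shifts.

**Remark 10.** *The test (3) need not be exact. The proofs apply to any deterministic periodic test that accepts all values above $2/L$ and rejects all values at most $1/L$. With such a test, Algorithm 2 runs in time polynomial in $d$. However, $L$ grows very slowly and we prove no rate for the $o(1)$ terms. For concrete dimensions, the usable bounds are those of Sections 4 and 5.*

### 6.1 Putting the pieces together for $d=q^4$

Take any sequence of primes $q\to\infty$ as above, and inputs $x,y\in\mathbb R^d$ for each. Let $j$ and $k$ be the indices that Algorithm 2 selects for $x$ and $y$. Then $j\notin H(x)$ and $k\notin H(y)$. We cannot have both $j\in H(y)$ and $k\in H(x)$, since $j$ and $k$ would beat each other.

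It suffices to bound $d^{-1}\|\rho(x)-\rho(y)\|_p^p$ along some subsequence of every such sequence. Exchanging $x$ and $y$ where necessary, we may therefore assume that either $j=k$ throughout, or $j\ne k$ and $j\notin H(y)$ throughout.

Choose $P$ uniformly at random. Along a further subsequence, $(x_P,y_P,\omega^j_P,\omega^k_P)$ converges in law on the compact space $(\mathbb R/\mathbb Z)^2\times[0,1]^2$ to some $(X,Y,U,V)$, with $U$ and $V$ uniform. We represent $X$ and $Y$ in $[0,1)$.

Since $j\notin H(x)$ and $L\to\infty$, we have $\mathbb E\chi(nX+aU)=0$ for all integers $n$ and $a\ne0$. A measure on a torus is determined by its Fourier coefficients, so $U$ is independent of $X$. In the same way, $V$ is independent of $Y$. The function $e$ is bounded and is continuous except where $x+u\in\mathbb Z$, which has probability zero for both $(X,U)$ and $(Y,V)$. Hence

$$\frac1d\|\rho(x)-\rho(y)\|_p^p\longrightarrow\mathbb E|e(X,U)-e(Y,V)|^p. \tag{4}$$

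If $j=k$, then $U=V$, and $e(X,U)-e(Y,U)$ is the difference of the fractional parts of $Y+U$ and $X+U$. Both are uniform, so the difference has second moment at most $4\cdot\frac1{12}=\frac13$.

If $j\ne k$, then $j\notin H(x)$ and $j,k\notin H(y)$ give

$$\mathbb E\chi(nX+aU+bV)=0\ \text{ for }a\ne0,\qquad\mathbb E\chi(nY+aU+bV)=0\ \text{ for }(a,b)\ne(0,0).$$

These are the two independence hypotheses of Lemma 9.

In both cases, the limit in (4) is at most $14/25$ for $p=2$. So the residuals have $\ell_2$ diameter at most $(\sqrt{14}/5+o(1))\sqrt d$. This proves (a) for $p=2$, and the Cauchy–Schwarz inequality gives it for $p=1$.

For (b), suppose also that $\|x-y\|_p=o(d^{1/p})$. Then $X=Y$ almost surely. If $j=k$, the limit in (4) is zero. Otherwise $X,U,V$ are independent, and $e(X,U)-e(X,V)\in\{0,\pm1\}$ is nonzero with probability $\mathbb E[2X(1-X)]\le\frac12$. Part (b) now follows from $\|g(x)-g(y)\|_p\le\|x-y\|_p+\|\rho(x)-\rho(y)\|_p$.

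### 6.2 Rounding with general $d$

Let $q$ be the least prime with $q\equiv3\pmod4$ and $q^4\ge d$. By the prime number theorem for arithmetic progressions, $q^4=(1+o(1))d$. Pad the input with zeros, apply Algorithm 2, and discard the added coordinates. Both bounds are preserved. For the finitely many $d$ where no $L\ge1$ is available, use nearest rounding. This proves Proposition 6, given Lemmas 7 and 9.

### 6.3 Proof of Lemma 7

Fix $n$. The function $P\mapsto\chi(nx_P)$ has modulus $1$ on the additive group of polynomials of degree at most $3$. By Parseval's identity, at most $L^2$ of its Fourier coefficients exceed $1/L$ in modulus.

The average in (3) is one such coefficient, indexed by the linear functional $P\mapsto aP(j)+bP(k)$. Evaluations at any four distinct points are linearly independent. A functional of this form therefore determines the one or two points whose coefficients are nonzero, and $j$ is among them because $0<|a|<q$. So each large Fourier coefficient makes at most two indices heavy. Summing over $n$ gives $|H(x)|\le2L^2(2L+1)\le6L^3$. □

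### 6.4 Proof of Lemma 9

We will use the following formula for the covariance.

**Lemma 11** (Hoeffding's identity; see [Leh66])**.** *If $A$ and $B$ are bounded random variables with distribution functions $F_A$ and $F_B$, then*

$$\operatorname{Cov}(A,B)=\iint\big(\Pr[A\le s,B\le t]-F_A(s)F_B(t)\big)\,ds\,dt.$$

*Proof of Lemma 9.* Put $\Gamma(\alpha,\beta)=\min(\alpha,\beta)-\alpha\beta$ for $\alpha,\beta\in[0,1]$. Lemma 11 and the bound $\Pr[A\le s,B\le t]\ge\max(0,F_A(s)+F_B(t)-1)$ give

$$\operatorname{Var}A=\iint\Gamma(F_A(s),F_A(t))\,ds\,dt,\qquad-\operatorname{Cov}(A,B)\le\iint\Gamma(F_A(s),1-F_B(t))\,ds\,dt. \tag{5}$$

Let $\gamma_n=1/(2\pi^2n^2)$, so that $\sum_{n\ge1}\gamma_n=\frac1{12}$. Applying the Fourier series $t(1-t)=2\sum_{n\ge1}\gamma_n(1-\cos2\pi nt)$ at $t=\alpha$, $\beta$ and $|\alpha-\beta|$ yields

$$\Gamma(\alpha,\beta)=\sum_{n\ge1}\gamma_n\operatorname{Re}\big[(1-\chi(n\alpha))(1-\chi(-n\beta))\big]. \tag{6}$$

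The series converges uniformly, so it may be integrated term by term.

Let $F_v$ be the distribution function of $X$ given $V=v$, and let $G$ be that of $Y$. Extend both from $[0,1)$ to $\mathbb R$ so that they increase by $1$ when the argument does. Define

$$a_n(v)=\int_0^1\chi(nF_v(s))\,ds,\qquad b_n=\int_0^1\chi(nG(t))\,dt.$$

The integrands have period $1$. Write $A=-e(X,U)$ and $B=-e(Y,V)$. We expand $\mathbb E(A-B)^2$ and bound its terms.

*The squares.* For $x\in[0,1)$ we have $\int_0^1e(x,u)\,du=0$ and $\int_0^1e(x,u)^2\,du=\frac14-(x-\frac12)^2$. Using (5) and (6),

$$\mathbb E[A^2\mid V=v]\le\tfrac14-\operatorname{Var}(X\mid V=v)=\tfrac14-\sum_n\gamma_n|1-a_n(v)|^2, \tag{7}$$

$$\mathbb EB^2\le\tfrac14-\operatorname{Var}Y=\tfrac14-\sum_n\gamma_n|1-b_n|^2. \tag{8}$$

*The cross term.* Condition on $(U,V)=(u,v)$. By hypothesis, $X$ and $Y$ then have distribution functions $F_v$ and $G$. So $\mathbb E[B\mid u,v]$ does not depend on $u$, while $\int_0^1\mathbb E[A\mid u,v]\,du=0$. It follows that $\mathbb E[AB]=\mathbb E\operatorname{Cov}(A,B\mid U,V)$.

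Under this conditioning, $A$ is the representative of $X$ modulo $1$ in $[-u,1-u)$. For almost every $(u,v)$, its distribution function on that interval is $F_v(s)-F_v(-u)$. Likewise, the distribution function of $B$ is $G(t)-G(-v)$ on $[-v,1-v)$. By (5) and (6),

$$-\operatorname{Cov}(A,B\mid u,v)\le\sum_n\gamma_n\operatorname{Re}\Big[\big(1-a_n(v)\chi(-nF_v(-u))\big)\big(1-b_n\chi(-nG(-v))\big)\Big].$$

The average of $\chi(-nF_v(-u))$ over $u$ is $\overline{a_n(v)}$. Therefore

$$-\mathbb E[AB]\le\sum_n\gamma_n\,\mathbb E\big[(1-|a_n(V)|^2)\,\eta_n\big],\qquad\eta_n=1-\operatorname{Re}\big[b_n\chi(-nG(-V))\big]. \tag{9}$$

Combining (7), (8) and (9), we get $\mathbb E(A-B)^2\le\frac12+\sum_n\gamma_nR_n$, where

$$R_n=\mathbb E\big[2(1-|a_n(V)|^2)\eta_n-|1-a_n(V)|^2\big]-|1-b_n|^2.$$

*A bound for each frequency.* Fix $n$, and write $\beta=|b_n|\in[0,1]$ and $\eta=\eta_n$. Then $\eta\in[1-\beta,1+\beta]$ and $\mathbb E\eta=1-\beta^2$. With $\theta=1-|a_n(V)|$, the expression inside the expectation is at most

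$$4\theta\eta-(1+2\eta)\theta^2\le\frac{4\eta^2}{1+2\eta}=2\eta-1+\frac1{1+2\eta}.$$

The variable $z=1+2\eta$ lies in $[3-2\beta,3+2\beta]$, where convexity gives $1/z\le(6-z)/(9-4\beta^2)$. Taking expectations and using $|1-b_n|\ge1-\beta$, we obtain

$$R_n\le\varphi(\beta):=2\beta-3\beta^2+\frac{3+2\beta^2}{9-4\beta^2}.$$

Expanding both sides verifies the identity

$$125(9-4\beta^2)\Big(\frac{18}{25}-\varphi(\beta)\Big)=(5\beta-2)^2(1-\beta)(60\beta+68)+\big(1145\beta^2-858\beta+163\big).$$

The first term on the right is nonnegative on $[0,1]$. The second is positive, because $858^2=736164<746540=4\cdot1145\cdot163$. Hence $R_n\le\frac{18}{25}$ for every $n$, and

$$\mathbb E(A-B)^2\le\frac12+\frac1{12}\cdot\frac{18}{25}=\frac{14}{25}.\qquad\square$$
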